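# A sharp lower bound for deterministic relaxed algorithms for the split feasibility problem with many sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Relaxed algorithms for the multiple-sets split feasibility problem replace each of the $m$ sets by a half-space, built from one evaluation of a convex function and a subgradient. The inertial algorithm of Chen and Li builds all $m$ half-spaces in every iteration and stops when the sum of the squared distances to them is small. We ask whether this test can be passed with fewer evaluations. For $m\le N\le 2^{m/100}$ and every deterministic method making $N$ evaluations, we construct a problem in dimension $3N$, with Lipschitz gradients and a solution of norm $R$, on which at least a quarter of the distances at the output exceed a constant times $R\sqrt{m/N}$. Hence, for operators of norm at most one, the dimension-free deterministic cost of reducing the root mean square distance to $\varepsilon\le R/2$ is $\Theta(mR^2/\varepsilon^2)$ whenever $mR^2/\varepsilon^2\le 2^{m/100}$. Outside this range it has the same order up to a logarithmic factor. The algorithm of Chen and Li, with suitable parameters, attains this order. Earlier constructions give the lower bound $\Omega(mR/\varepsilon+R^2/\varepsilon^2)$.

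**MSC:** 65K05; 90C25; 68Q17

**Keywords:** Multiple-sets split feasibility problem; Relaxed CQ algorithm; Stopping criterion; Oracle complexity; Lower bound

## 1 Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. Let $c_1,\dots,c_t:H_1\to\mathbb R$ and $q_1,\dots,q_r:H_2\to\mathbb R$ be continuous convex functions, where $t,r\ge1$, and put $m=t+r$. The multiple-sets split feasibility problem (MSSFP) of Censor et al. [3], for sets given by inequalities, asks for a point $x^*$ with

$$c_i(x^*)\le0\quad(1\le i\le t),\qquad q_j(Ax^*)\le0\quad(1\le j\le r).\tag{1.1}$$

Throughout, (1.1) is assumed to have a solution with $\|x^*\|\le R$.

The relaxation of Fukushima [7] and Yang [14] avoids projections onto these sets. Fix selections $\xi_i(x)\in\partial c_i(x)$ and $\zeta_j(y)\in\partial q_j(y)$. At a point $x$, the sets are replaced by

$$\begin{aligned}C_i(x)&=\{y\in H_1:c_i(x)+\langle\xi_i(x),y-x\rangle\le0\},\\ Q_j(x)&=\{y\in H_2:q_j(Ax)+\langle\zeta_j(Ax),y-Ax\rangle\le0\}.\end{aligned}\tag{1.2}$$

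Shehu and Gibali [12] combined this relaxation with alternated inertia, and Chen and Li [5] gave an algorithm of that type for the MSSFP. With equal weights and no auxiliary constraint set, their algorithm uses the function

$$f_n(x)=\frac1{2m}\sum_{i=1}^t\operatorname{dist}\big(x,C_i(x_n)\big)^2+\frac1{2m}\sum_{j=1}^r\operatorname{dist}\big(Ax,Q_j(x_n)\big)^2$$

and computes

$$\begin{aligned}y_n&=x_n\quad(n\text{ even}),\qquad y_n=x_n+\beta_n(x_n-x_{n-1})\quad(n\text{ odd}),\\ z_n&=y_n-\tau_n\nabla f_n(y_n),\qquad x_{n+1}=y_n-\tau_n\nabla f_n(z_n).\end{aligned}\tag{1.3}$$

Here $\gamma>0$ and $l,\mu\in(0,1)$, and $\tau_n$ is the largest of $\gamma,\gamma l,\gamma l^2,\dots$ for which $\tau_n\|\nabla f_n(y_n)-\nabla f_n(z_n)\|\le\mu\|y_n-z_n\|$.

Write $d_i(x)=\operatorname{dist}(x,C_i(x))$ and $d_{t+j}(x)=\operatorname{dist}(Ax,Q_j(x))$. In [5, (4.2)] the iteration is stopped when $\frac12\sum_i d_i(x_n)^2$ falls below a tolerance. We write this test in the normalized form

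$$\rho(x):=\Big(\frac1m\sum_{i=1}^m d_i(x)^2\Big)^{1/2}\le\varepsilon.\tag{1.4}$$

For $\|A\|\le1$ and suitable parameters, (1.3) passes the test in $O(R^2/\varepsilon^2)$ iterations (Proposition 4.1). Each iteration evaluates all $m$ constraints, so the total is $O(mR^2/\varepsilon^2)$ evaluations.

The factor $m$ looks avoidable. Cyclic and block-iterative methods [4, 6] evaluate only some of the constraints at each point. Moreover, Polyak's method [11], which selects one constraint at random, passes (1.4) with probability at least $3/4$ after $O(R^2/\varepsilon^2)$ evaluations in total (Example 4.1).

The lower bounds known to us leave room for a deterministic improvement.

- The construction of Nemirovski and Yudin [9] gives $\Omega(R^2/\varepsilon^2)$ evaluations.
- Woodworth and Srebro [13, Theorem 1] proved that deterministic minimization of an average of $m$ convex 1-Lipschitz functions on a ball of radius $R$ needs $\Omega(mR/\varepsilon)$ evaluations. Their functions are nonnegative and have a common zero, so their construction gives the same bound for (1.4).
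- For the different task of minimizing the maximum of $m$ such functions, Carmon et al. [2] proved the bound $\Omega(m(R/\varepsilon)^{2/3})$, valid also for randomized methods.

None of these bounds contains the product of $m$ and $\varepsilon^{-2}$.

In this paper we prove that the product is necessary. In sufficiently high dimension, if $\varepsilon\le R/2$ and $mR^2/\varepsilon^2\le2^{m/100}$, every deterministic method needs $\Omega(mR^2/\varepsilon^2)$ evaluations to pass (1.4) in the worst case. The method may choose constraints and points adaptively and may store everything it has seen. In this range, therefore, no deterministic rule for the inertia, the stepsize or the order of the constraints improves the worst-case cost of (1.3) by more than a constant factor. For example, when $m$ is of order $R/\varepsilon$, the lower bound rises from $m^2$ to $m^3$.

Three ingredients of the proof come from earlier work. Choosing orthogonal directions in response to the method is due to [9]. Omitting a link of a chain from the functions that were recently evaluated is due to [13]. Local smoothing of a maximum was used for lower bounds by Guzmán and Nemirovski [8]. A chain as in [13] can be nearly satisfied by spreading the error over all its links, which limits its bound to order $m/\varepsilon$. Our new ingredient is a second family of constraints, defined on many scales. At points where the error is spread out, many of their half-spaces are far away, although each evaluation reveals at most one new direction.

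Section 2 describes the model and recalls two facts from convex analysis. Section 3 gives the construction and the lower bound. Section 4 compares the bound with existing algorithms, and Sect. 5 concludes.

## 2 Preliminaries

**Definition 2.1** An *evaluation* specifies one of the $m$ functions in (1.1) and any point of its space. It returns the value and the selected subgradient at that point. A *deterministic method with $N$ evaluations* knows $H_1,H_2,A,t,r$ and $R$, makes at most $N$ evaluations, and outputs a point $\hat x\in H_1$. Each evaluation, and the output, may depend in any way on the previous answers.

All other operations, including products with $A$ and $A^*$, are free. The method does not have to verify that its output satisfies (1.4). By adding unused evaluations, we may assume that it makes exactly $N$.

The formula for the distance to a half-space gives

$$d_i(x)=\frac{c_i(x)_+}{\|\xi_i(x)\|},\qquad d_{t+j}(x)=\frac{q_j(Ax)_+}{\|\zeta_j(Ax)\|},\tag{2.1}$$

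where $a_+=\max\{a,0\}$ and a quotient with numerator zero is read as zero. A positive numerator has a positive denominator, because the problem is consistent.

For a nonempty closed convex set $D$, we denote the metric projection by $P_D$. The function $\frac12\operatorname{dist}(\cdot,D)^2$ is convex and has the 1-Lipschitz gradient $v\mapsto v-P_Dv$.

**Lemma 2.1** ([1]) *Let $F:\mathbb R^M\to\mathbb R$ be convex and 1-Lipschitz, let $\lambda>0$, and put*

$$h(v)=\min_y\Big\{\lambda F(y)+\tfrac12\|y-v\|^2\Big\}.$$

*The minimum is attained at a unique point $\tilde v$. The function $h$ is convex, its gradient is 1-Lipschitz, and*

$$\nabla h(v)=v-\tilde v\in\lambda\,\partial F(\tilde v).$$

*In particular, $\|v-\tilde v\|\le\lambda$ and $\lambda F(\tilde v)\le h(v)\le\lambda F(v)$.*

**Lemma 2.2** ([1]) *Let $F$ be the maximum of finitely many real-valued convex functions on $\mathbb R^M$. Every element of $\partial F(v)$ is a convex combination of subgradients at $v$ of functions that attain the maximum at $v$.*

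## 3 The construction and complexity analysis

In this section $m\ge2$ and $N$ are integers with

$$m\le N\le2^{m/100}.\tag{3.1}$$

Then $m\ge100\log_2m$, which gives successively $m\ge100$, $m\ge600$ and $m\ge900$. Define

$$g=\lfloor m/2\rfloor,\qquad k=\lfloor m/16\rfloor,\qquad M=k\big(\lceil N/k\rceil+1\big),\qquad L=\lfloor\log_{16}(M/k)\rfloor,$$

$$\alpha=2^{-14},\qquad\omega=2^{L+7},\qquad\lambda=\alpha\,\omega^{-M}.$$

Since $M/k\le N$, we have $L\le m/400$. Together with $m\ge900$, these definitions give

$$k\ge\frac m{18},\qquad N+k\le M\le\frac{9N}8,\qquad31(L+1)\le\frac m8.\tag{3.2}$$

For $v\in\mathbb R^M$, set $v_j=0$ when $j\le0$, and define the seminorms

$$s_n(v)=\frac1{2k}\sum_{j=n-2k}^{n-1}|v_n-v_j|\qquad(1\le n\le M).$$

By convexity of the square,

$$\sum_{n=1}^Ms_n(v)^2\le\frac1{2k}\sum_{a=1}^{2k}\sum_{n=1}^M(v_n-v_{n-a})^2\le4\|v\|^2.\tag{3.3}$$

In particular, each $s_n$ is 2-Lipschitz.

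A *block of level $p\ge0$* is a subset of $\{1,\dots,M\}$ of the form

$$I=\{(a-1)16^pk+1,\dots,a\,16^pk\},\qquad a\in\{1,2,\dots\}.$$

The levels that occur are $0,\dots,L$, and every block is a disjoint union of blocks of level 0. For a block $I$ of level $p$, put

$$X_I(v)=\frac{2^p}{|I|}\sum_{j\in I}v_j,\qquad\text{so that}\qquad\|\nabla X_I\|=\frac{2^{-p}}{\sqrt k}.\tag{3.4}$$

The functions below depend on a *schedule* $(i_1,\dots,i_N)\in\{1,\dots,m\}^N$. It will be the list of indices that the method evaluates.

**Construction 3.1** (The functions $h_1,\dots,h_m$ on $\mathbb R^M$)

*Step 1.* For $1\le i\le g$, put $\theta_i=\frac12+\frac i{4g}\in(\frac12,\frac34]$. Let $F_i$ be the maximum of the following functions, called its *pieces*:

$$\omega^{-\max I}\big(X_I(v)-\theta_i\big)\qquad\text{for every block }I,\tag{3.5}$$

$$\omega^{-n}\Big(s_n(v)-\frac1{32}\Big)\qquad\text{for every }n\le N\text{ with }i_n=i.\tag{3.6}$$

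The *date* of a piece is $\max I$ in (3.5) and $n$ in (3.6). Define

$$h_i(v)=\min_y\Big\{\lambda F_i(y)+\tfrac12\|y-v\|^2\Big\}.\tag{3.7}$$

*Step 2.* For $g<i\le m$, let $J_i$ be the set of $n\in\{1,\dots,M\}$ such that $i_\nu\ne i$ for all $\nu\in\{1,\dots,N\}$ with $n-2k<\nu\le n$. Define

$$D_i=\{v:0\le v_1\le\dots\le v_M\le1,\ \ s_n(v)=0\text{ for all }n\in J_i\},$$

$$h_i(v)=\tfrac12\operatorname{dist}(v,D_i)^2.\tag{3.8}$$

Every piece is convex and 1-Lipschitz, and depends only on the coordinates up to its date. Every $D_i$ is closed and convex and contains $0$. Thus all the $h_i$ are convex and have 1-Lipschitz gradients, and $h_i(0)\le0$.

In the application, $v$ is the error of a point in hidden orthonormal coordinates, and the coordinates that the method has not yet discovered are equal to 1. The first lemma says that the $\nu$th evaluation reveals nothing about later coordinates or about the later schedule.

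**Lemma 3.1** *Let $1\le\nu\le N$ and $i=i_\nu$, and suppose that $v_j=1$ for $\nu\le j\le M$. Then $h_i(v)$ and $\nabla h_i(v)$ do not depend on $i_{\nu+1},\dots,i_N$. Moreover, all coordinates of $\nabla h_i(v)$ after the $\nu$th are zero.*

*Proof* First let $i>g$. Let $D'\subset\mathbb R^{\nu-1}$ be defined by $0\le y_1\le\dots\le y_{\nu-1}\le1$ and by $s_n(y)=0$ for $n\in J_i$ with $n<\nu$. This set does not depend on the later schedule. The first $\nu-1$ coordinates of any point of $D_i$ form a point of $D'$.

Conversely, a point of $D'$ followed by ones belongs to $D_i$. Indeed, $i_\nu=i$ implies that $J_i$ contains none of $\nu,\dots,\nu+2k-1$. For $n\ge\nu+2k$, the seminorm $s_n$ involves only coordinates $j\ge\nu$, which are all equal. Hence

$$P_{D_i}v=\big(P_{D'}(v_1,\dots,v_{\nu-1}),1,\dots,1\big),$$

and both assertions follow.

Now let $i\le g$, and let $F'$ be the maximum of the pieces of $F_i$ of date at most $\nu$. These include the piece (3.6) with $n=\nu$. We show that $F_i=F'$ near $v$.

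Since $v_j=1$ for $j\ge\nu$, we have $s_\nu(v)=\frac1{2k}\sum_{j=\nu-2k}^{\nu-1}|1-v_j|$. It follows that

$$s_n(v)\le s_\nu(v)\qquad\text{for }n>\nu,\tag{3.9}$$

$$|X_I(v)-1|\le2s_\nu(v)\qquad\text{for every level-0 block }I\subset[\nu-2k,M].\tag{3.10}$$

Let $b$ be the largest of $s_\nu(v)-\frac1{32}$ and the numbers $X_I(v)-\theta_i$, where $I$ ranges over the level-0 blocks with $\max I\le\nu$. We claim that

$$b\ge\frac1{32}.\tag{3.11}$$

This is clear if $s_\nu(v)\ge\frac1{16}$. Suppose that $s_\nu(v)<\frac1{16}$. Then $\nu>k$, since otherwise the indices $j\le0$ alone would contribute at least $\frac12$ to $s_\nu(v)$. The last level-0 block $I$ with $\max I\le\nu$ therefore exists, and it lies in $[\nu-2k,\nu]$. By (3.10), $X_I(v)\ge\frac78$, so $b\ge\frac18$. This proves (3.11). In particular $b>0$, and so

$$F'(v)\ge\omega^{-\nu}b.\tag{3.12}$$

Next let $I$ be any level-0 block. If $\max I\le\nu$, then $X_I(v)\le b+\frac34\le25b$. If $\max I>\nu$, then (3.10) and (3.11) give

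$$X_I(v)\le1+2\Big(b+\frac1{32}\Big)\le36b.$$

By averaging, $X_I(v)\le36\cdot2^Lb$ for blocks of every level. By (3.9), we also have $s_n(v)-\frac1{32}\le b$ for $n>\nu$. Thus, whatever the later schedule is, the value at $v$ of any piece of date greater than $\nu$ is at most

$$\omega^{-\nu-1}\cdot36\cdot2^Lb\le\tfrac12\,\omega^{-\nu}b.$$

By (3.11) and (3.12), this value is smaller than $F'(v)$ by at least $\omega^{-M}/64>2\lambda$. All pieces are 1-Lipschitz, so $F_i=F'$ on the closed ball of radius $\lambda$ about $v$.

By Lemma 2.1, this ball contains the minimizer in (3.7), and also the minimizer obtained with $F'$ in place of $F_i$. The two problems therefore have the same minimizer $\tilde v$ and the same value. The function $F'$ depends neither on the later schedule nor on the coordinates after the $\nu$th. Hence $\tilde v_j=v_j$ for $j>\nu$, and the assertions follow from $\nabla h_i(v)=v-\tilde v$. □

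The factor $2^p$ in (3.4) is there for the next lemma. Call a block $I$ *critical* for a vector $\bar v$ if

$$X_I(\bar v)\ge\tfrac25\qquad\text{and}\qquad X_{I'}(\bar v)<\tfrac45\quad\text{for every block }I'\text{ with }\max I'<\max I.$$

**Lemma 3.2** *If $0\le\bar v_1\le\dots\le\bar v_M$, then each level has at most 31 critical blocks.*

*Proof* Number the blocks of level $p$ from left to right. Let the first critical one, $I$, have number $a$, and suppose that a block with number $a'\ge a+31$ is also critical. Among the blocks numbered $a,\dots,a+30$, there are 16 consecutive ones whose union is a block $I'$ of level $p+1$. Since $\bar v$ is nondecreasing, its mean on $I'$ is at least its mean on $I$. Thus $X_{I'}(\bar v)\ge2X_I(\bar v)\ge\frac45$. But $I'$ ends before the block numbered $a'$, a contradiction. □

We now show that many half-spaces are far away at every point whose last coordinates are undiscovered. Put

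$$\delta_i(v)=\frac{h_i(v)_+}{\|\nabla h_i(v)\|},\qquad\delta=\alpha\sqrt k.$$

**Lemma 3.3** *For every schedule and every $v$ with $v_j=1$ for $N<j\le M$, at least $m/4$ indices $i$ satisfy $\delta_i(v)>\delta$.*

*Proof* Suppose that fewer than $m/4$ indices do.

We first use the functions (3.8). For $i>g$ we have $\delta_i(v)=\frac12\operatorname{dist}(v,D_i)$. Since $m-g\ge m/2$, the set

$$G=\{i>g:\operatorname{dist}(v,D_i)\le2\delta\}$$

has more than $m/4$ elements. For $i\in G$, the triangle inequality and (3.3) give

$$\sum_{n\in J_i}s_n(v)^2\le\sum_{n\in J_i}s_n(v-P_{D_i}v)^2\le16\delta^2.$$

Each $n$ is missing from at most $2k\le m/8$ of the sets $J_i$, so it belongs to $J_i$ for at least half of the indices $i\in G$. Summing over $G$ yields

$$\sum_{n=1}^Ms_n(v)^2\le32\delta^2.\tag{3.13}$$

Fix one index $i_*\in G$ and put $\bar v=P_{D_{i_*}}v$. Then

$$0\le\bar v_1\le\dots\le\bar v_M,\qquad\|v-\bar v\|\le2\delta.\tag{3.14}$$

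We next count the indices $i\le g$ with $\delta_i(v)\le\delta$. For such an index, let $\tilde v$ be the minimizer in (3.7). By Lemma 2.1,

$$\|\tilde v-v\|\le\lambda,\qquad h_i(v)\ge\lambda F_i(\tilde v),\qquad\nabla h_i(v)=\lambda\xi\ \text{ with }\ \xi\in\partial F_i(\tilde v).$$

By (3.2), the last level-0 block $I$ lies in $(N,M]$, so $X_I(\tilde v)\ge1-\lambda>\theta_i$. Therefore

$$0<F_i(\tilde v)\le\delta\|\xi\|.\tag{3.15}$$

By Lemma 2.2, some piece attains the maximum at $\tilde v$ and has a subgradient there of norm at least $\|\xi\|$. Choose such a piece.

*Case 1: the piece has the form (3.6).* Then there is an $n$ with $i_n=i$ and $s_n(\tilde v)>\frac1{32}$. Hence $s_n(v)>\frac1{32}-2\lambda\ge\frac1{64}$. Different indices $i$ give different $n$. By (3.13), the number of indices in this case is at most

$$64^2\cdot32\delta^2=2^{-11}k\le\frac m{32}.\tag{3.16}$$

*Case 2: the piece has the form (3.5), with a block $I$ of level $p$.* The factor $\omega^{-\max I}$ occurs in both its value and its gradient. Thus (3.15) and (3.4) give

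$$0<X_I(\tilde v)-\theta_i\le\alpha2^{-p}.$$

If $\max I'<\max I$, the piece of $I'$ has a larger weight than the chosen piece, while its value at $\tilde v$ is no larger. Hence $X_{I'}(\tilde v)\le\theta_i+\alpha$.

By (3.14) and $\lambda\le\delta$, we have $\|\tilde v-\bar v\|\le3\delta$. Using (3.4) again, we obtain

$$|X_I(\bar v)-\theta_i|\le4\alpha2^{-p},\qquad X_{I'}(\bar v)\le\theta_i+4\alpha\quad\text{whenever }\max I'<\max I.\tag{3.17}$$

Since $\frac12<\theta_i\le\frac34$, the block $I$ is critical for $\bar v$. Note that $\bar v$ does not depend on $i$.

Consecutive numbers $\theta_i$ differ by $1/(4g)$. For a given block of level $p$, the first inequality in (3.17) therefore holds for at most $32g\alpha2^{-p}+1$ indices. By Lemma 3.2 and (3.2), the number of indices in Case 2 is at most

$$\sum_{p=0}^L31\big(32g\alpha2^{-p}+1\big)\le992\,\alpha m+31(L+1)\le\frac m{16}+\frac m8.\tag{3.18}$$

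By (3.16) and (3.18), at most $7m/32$ indices $i\le g$ have $\delta_i(v)\le\delta$. So at least $g-7m/32\ge m/4$ indices have $\delta_i(v)>\delta$, contrary to our assumption. □

**Theorem 3.1** *Let $t,r\ge1$, $m=t+r$, $R>0$ and $m\le N\le2^{m/100}$. Let $H_1=H_2$ have dimension at least $3N$, and let $A$ be the identity. For every deterministic method with $N$ evaluations, there is a problem (1.1) with the following properties.*

(i) *All $c_i$ and $q_j$ are convex and have 1-Lipschitz gradients.*

(ii) *There is a solution of norm $R$.*

(iii) *At the output $\hat x$ of the method, at least $m/4$ indices $i$ satisfy*

$$d_i(\hat x)>2^{-17}R\sqrt{m/N}.$$

*In particular, $\rho(\hat x)>2^{-18}R\sqrt{m/N}$.*

*Proof* Put $\eta=R/\sqrt M$. Given a schedule and orthonormal vectors $u_1,\dots,u_M$, define

$$v(x)_j=1-\frac{\langle u_j,x\rangle}{\eta}\quad(1\le j\le M),\qquad\varphi_i(x)=\eta^2h_i\big(v(x)\big).$$

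Take $c_i=\varphi_i$ and $q_j=\varphi_{t+j}$. Then

$$\nabla\varphi_i(x)=-\eta\sum_{j=1}^M\big(\nabla h_i(v(x))\big)_j\,u_j.\tag{3.19}$$

This gives (i), and by (2.1) it gives $d_i(x)=\eta\,\delta_i(v(x))$. The point $x^*=\eta\sum_ju_j$ has norm $R$ and satisfies $v(x^*)=0$, which gives (ii).

We choose the schedule and the vectors while running the method. Suppose that its $\nu$th evaluation asks for the function with index $i$ at the point $x^\nu$. Set $i_\nu=i$, and choose a unit vector $u_\nu$ orthogonal to $x^1,\dots,x^\nu$ and to $u_1,\dots,u_{\nu-1}$.

All later vectors $u_j$ will also be orthogonal to $x^\nu$. Thus $v(x^\nu)$ is already determined, and $v(x^\nu)_j=1$ for $j\ge\nu$. By Lemma 3.1 and (3.19), the value $\varphi_i(x^\nu)$ and the gradient $\nabla\varphi_i(x^\nu)$ are determined by $x^\nu$, $i_1,\dots,i_\nu$ and $u_1,\dots,u_\nu$. We return them to the method.

When the method outputs $\hat x$, we complete the orthonormal system with vectors $u_{N+1},\dots,u_M$ orthogonal to $x^1,\dots,x^N$ and $\hat x$. All these choices are possible because $M+N+1\le3N$.

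The problem is now fixed, and every answer that was given is correct for it. Being deterministic, the method outputs $\hat x$ on this problem. Since $v(\hat x)_j=1$ for $j>N$, Lemma 3.3 and (3.2) show that at least $m/4$ indices satisfy

$$d_i(\hat x)>\eta\delta=2^{-14}R\sqrt{\frac kM}\ge2^{-14}\cdot\frac29\,R\sqrt{\frac mN}>2^{-17}R\sqrt{\frac mN}.\qquad\square$$

By (i), these problems satisfy the assumptions of [5] on the functions $c_i$ and $q_j$. Since the functions are differentiable, the bound does not depend on an unfavourable selection of subgradients.

## 4 Comparison with existing algorithms

We first show that (1.3) attains the order in Theorem 3.1. The argument is a quantitative form of the proof of [5, Lemma 3.1].

**Proposition 4.1** *Let $\|A\|\le1$, $x_0=x_1=0$ and $0\le\beta_n\le\beta<\frac{1-\mu}{1+\mu}$. Put*

$$\tau=\min\{\gamma,\mu l\},\qquad\sigma=1-\mu^2-\beta(1+\mu)^2>0,\qquad\Gamma=\tau^{-1}+\sigma^{-1}.$$

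*Then the iterates of (1.3) satisfy $\sum_{n\ge1}\rho(x_{2n})^2\le\Gamma R^2$. In particular, the test (1.4) is passed within $2m\lceil\Gamma R^2/\varepsilon^2\rceil$ evaluations.*

*Proof* The gradient of $f_n$ is 1-Lipschitz, so $\tau_n\ge\tau$. Since $f_n$ is convex and $f_n(x^*)=0$, we have $\langle\nabla f_n(z_n),z_n-x^*\rangle\ge f_n(z_n)$. The line search gives $\|x_{n+1}-z_n\|\le\mu\|y_n-z_n\|$. Hence

$$\begin{aligned}\|x_{n+1}-x^*\|^2&=\|y_n-x^*\|^2-\|y_n-z_n\|^2+\|x_{n+1}-z_n\|^2-2\tau_n\langle\nabla f_n(z_n),z_n-x^*\rangle\\&\le\|y_n-x^*\|^2-(1-\mu^2)\|y_n-z_n\|^2-2\tau f_n(z_n).\end{aligned}\tag{4.1}$$

Let $n$ be even and put $b=\beta_{n+1}$. Then $y_n=x_n$, $\|x_{n+1}-x_n\|\le(1+\mu)\|x_n-z_n\|$, and

$$\|y_{n+1}-x^*\|^2=(1+b)\|x_{n+1}-x^*\|^2-b\|x_n-x^*\|^2+b(1+b)\|x_{n+1}-x_n\|^2.$$

Applying (4.1) at $n$ and $n+1$, we get

$$\|x_{n+2}-x^*\|^2\le\|x_n-x^*\|^2-\sigma\|x_n-z_n\|^2-2\tau f_n(z_n).\tag{4.2}$$

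The function $\sqrt{2f_n}$ is 1-Lipschitz and equals $\rho(x_n)$ at $x_n$. By the Cauchy–Schwarz inequality,

$$\rho(x_n)^2\le\Big(\|x_n-z_n\|+\sqrt{2f_n(z_n)}\Big)^2\le\Gamma\big(\sigma\|x_n-z_n\|^2+2\tau f_n(z_n)\big).$$

Now sum (4.2) over even $n\ge2$, and use $\|x_2-x^*\|\le R$, which follows from (4.1). This proves the first assertion.

With $K=\lceil\Gamma R^2/\varepsilon^2\rceil$, one of $x_2,x_4,\dots,x_{2K}$ therefore satisfies (1.4). Building the half-spaces at $x_1,\dots,x_{2K}$ takes $2Km$ evaluations, and the line searches take no further ones. □

Fix $t,r\ge1$ and $H_1=H_2=\ell_2$. Let $\mathcal N$ be the least number of evaluations with which some deterministic method guarantees $\rho(\hat x)\le\varepsilon$ on every problem (1.1) that has $\|A\|\le1$ and a solution of norm at most $R$, for every selection of subgradients.

**Theorem 4.1** *Let $\Lambda=R/\varepsilon\ge2$. Then $\mathcal N\le Cm\Lambda^2$ for an absolute constant $C$, and*

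$$\mathcal N\ge\begin{cases}2^{-37}\,m\Lambda^2&\text{if }m\Lambda^2\le2^{m/100},\\[4pt]\dfrac{m\Lambda^2}{200\log_2(m\Lambda^2)}&\text{otherwise.}\end{cases}$$

*Proof* The upper bound is Proposition 4.1 with any fixed admissible parameters. For the lower bounds, let $A$ be the identity.

Suppose that $m\Lambda^2\le2^{m/100}$ and $\Lambda\ge2^{18}$. Then $N=\lfloor2^{-36}m\Lambda^2\rfloor$ satisfies (3.1). By Theorem 3.1, every method with $N$ evaluations has $\rho(\hat x)>\varepsilon$ on some problem. Hence $\mathcal N\ge N+1>2^{-36}m\Lambda^2$.

Suppose that $2\le\Lambda<2^{18}$, and let a method make at most $m/2$ evaluations. Let all the functions that it evaluates be zero. Let the others be $R-\langle u,\cdot\rangle$, where $u$ is a unit vector orthogonal to $\hat x$. Then $Ru$ is a solution and $\rho(\hat x)\ge R/\sqrt2>\varepsilon$. Hence $\mathcal N>m/2\ge2^{-37}m\Lambda^2$.

For the second bound we use the classical construction [9]. Given a method with $N$ evaluations, put $\eta=R/\sqrt{N+1}$ and let all $m$ functions equal

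$$\max_{1\le n\le N+1}\big(\eta-\langle u_n,\cdot\rangle\big).$$

Select the subgradient $-u_n$ with the least maximizing index $n$, and choose the vectors as in the proof of Theorem 3.1. The $\nu$th answer then involves only $u_1,\dots,u_\nu$. The point $\eta\sum_nu_n$ is a solution of norm $R$, and $\rho(\hat x)\ge\eta$ because $u_{N+1}\perp\hat x$. Thus $\mathcal N\ge\Lambda^2-1\ge\Lambda^2/2$. If $m\Lambda^2>2^{m/100}$, then $m<100\log_2(m\Lambda^2)$, and the stated bound follows. □

Two known algorithms show that the lower bound needs both determinism and the restriction to evaluations. In both examples $\|A\|\le1$ and the starting point is $0$.

**Example 4.1** (Random selection [11]) At the current point $x$, choose $i\in\{1,\dots,m\}$ uniformly at random. If $d_i(x)=0$, put $x^+=x$. Otherwise put $x^+=x-d_i(x)e$, where

$$e=\frac{\xi_i(x)}{\|\xi_i(x)\|}\quad(i\le t),\qquad e=\frac{A^*\zeta_j(Ax)}{\|\zeta_j(Ax)\|}\quad(i=t+j).$$

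Since $\|e\|\le1$ and $\langle e,x-x^*\rangle\ge d_i(x)$, we have $\|x^+-x^*\|^2\le\|x-x^*\|^2-d_i(x)^2$. Taking expectations and summing shows that a point $\hat x$ chosen uniformly among the first $N$ iterates satisfies $\mathbb E\,\rho(\hat x)^2\le R^2/N$. By Markov's inequality, $\lceil4\Lambda^2\rceil$ evaluations give (1.4) with probability at least $3/4$. In the first range of Theorem 4.1, every deterministic method therefore loses a factor of order $m$ against this one in the worst case.

**Example 4.2** (Exact projections) Suppose that projections onto the sets $\{c_i\le0\}$ and $\{q_j\le0\}$ are available. Define $f$ like $f_n$, with these sets in place of the half-spaces. Then $f$ is convex, $\nabla f$ is 1-Lipschitz, $f(x^*)=0$ and $\rho^2\le2f$. Nesterov's method [10] gives $f(x_n)=O(R^2/n^2)$, so $O(m\Lambda)$ projections suffice for (1.4). In the first range of Theorem 4.1, relaxed deterministic methods thus need at least a constant times $\Lambda$ as many accesses to the constraints in the worst case.

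## 5 Conclusions

We have determined the dimension-free deterministic cost of the stopping test of Chen and Li when $\|A\|\le1$, $\varepsilon\le R/2$ and $mR^2/\varepsilon^2\le2^{m/100}$. It is of order $mR^2/\varepsilon^2$ evaluations, and their algorithm attains this order under the conditions of Proposition 4.1. Under (3.1), the lower bound holds for constraints with Lipschitz gradients and affects at least a quarter of the distances.

The result concerns distances to half-spaces. Some of our functions take extremely small positive values, and we claim no corresponding bound for the violations $c_i(x)_+$ and $q_j(Ax)_+$. The constants have not been optimized. When $mR^2/\varepsilon^2>2^{m/100}$, our upper and lower bounds differ by at most a logarithmic factor, and the exact order in that range remains open.

## References

1. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
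2. Carmon, Y., Jambulapati, A., Jin, Y., Sidford, A.: Thinking inside the ball: near-optimal minimization of the maximal loss. arXiv:2105.01778 (2021)
3. Censor, Y., Elfving, T., Kopf, N., Bortfeld, T.: The multiple-sets split feasibility problem and its applications for inverse problems. Inverse Probl. **21**, 2071–2084 (2005)
4. Censor, Y., Lent, A.: Cyclic subgradient projections. Math. Program. **24**, 233–235 (1982)
5. Chen, W., Li, M.: The inertial relaxed algorithm with Armijo-type line search for solving multiple-sets split feasibility problem. J. Inequal. Appl. **2021**, 190 (2021)
6. Combettes, P.L.: Convex set theoretic image recovery by extrapolated iterations of parallel subgradient projections. IEEE Trans. Image Process. **6**, 493–506 (1997)
7. Fukushima, M.: A relaxed projection method for variational inequalities. Math. Program. **35**, 58–70 (1986)
8. Guzmán, C., Nemirovski, A.: On lower complexity bounds for large-scale smooth convex optimization. J. Complex. **31**, 1–14 (2015)
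9. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
10. Nesterov, Y.: A method for solving the convex programming problem with convergence rate $O(1/k^2)$. Dokl. Akad. Nauk SSSR **269**, 543–547 (1983)
11. Polyak, B.T.: Random algorithms for solving convex inequalities. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 409–422. Elsevier, Amsterdam (2001)
12. Shehu, Y., Gibali, A.: New inertial relaxed method for solving split feasibilities. Optim. Lett. **15**, 2109–2126 (2021)
13. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems 29 (2016). arXiv:1605.08003
14. Yang, Q.: The relaxed CQ algorithm solving the split feasibility problem. Inverse Probl. **20**, 1261–1266 (2004)
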